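# A sharp complexity threshold for monotone quasi-variational inequalities with well-posed block constraints, and the role of ⋆-nonexpansiveness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quasi-equilibrium problems are studied on a compact convex subset of a finite dimensional space. We first show that, for a lower semicontinuous ⋆-nonexpansive constraint mapping, every solution of the ordinary equilibrium problem on its fixed point set solves the quasi-equilibrium problem. For such constraints, an extragradient method solves monotone Lipschitz quasi-variational inequalities to relative accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log(2/\varepsilon))$ iterations, with no assumption on a dual problem.

The main result is a converse. Let $K$ be any continuous constraint mapping such that $x=P_{K(x)}a$ has a unique solution for every $a$, and impose $K$ on each of $m$ blocks of variables. We attach to $K$ a number $\sigma(K)\in[0,1]$. For $\mu$-strongly monotone and $L$-Lipschitz operators, the number of operator evaluations needed is bounded independently of $m$ when $\mu/L\ge\sigma(K)$. When $\mu/L<\sigma(K)$, it is exponential in $m$, at a fixed accuracy and even for randomized methods. Moreover, $\sigma(K)=0$ exactly when $K$ is equivalent to a lower semicontinuous ⋆-nonexpansive mapping.

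**Keywords:** Quasi-equilibrium problem; Quasi-variational inequality; ⋆-nonexpansive mapping; Extragradient method; Oracle complexity

## 1 Introduction

This paper asks which moving constraints allow monotone problems to be solved efficiently. The answer is tied to ⋆-nonexpansiveness, a hypothesis that Van, Strodiot, Nguyen and Vuong [1] used as a technical tool in a convergence proof.

In a quasi-equilibrium problem the constraint set $K(x)$ depends on the unknown $x$. Quasi-variational inequalities and generalized Nash games [2] are the main examples. When the constraint set is fixed, monotonicity is enough for the extragradient method [3], and even a Minty solution is enough for a polynomial-time method [4]. When the set moves, global guarantees have required more. Three approaches are close to ours.

The first concerns games with a shared convex constraint, where a solution is obtained from an ordinary variational inequality [5, 6]. The second assumes that

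$$\|P_{K(x)}z-P_{K(x')}z\|\le\lambda\|x-x'\|\quad\text{for all }x,x',z, \tag{1}$$

with $\lambda$ small [7]. Nesterov and Scrimali [8] obtained linear convergence for $\mu$-strongly monotone and $L$-Lipschitz operators when $\lambda<\mu/L$. Wachsmuth [9] showed by examples that this type of restriction is sharp for uniqueness; see also [10] for a recent method. The third approach assumes that some fixed point of $K$ also solves a problem posed on a larger set [11, 12, 1]. In [1], the mapping $K$ is lower semicontinuous and ⋆-nonexpansive, and one of its fixed points must solve the Minty problem on the whole domain.

On the negative side, general quasi-variational inequalities are PPAD-hard [13], and so are convex-concave min-max problems with coupled constraints [14]. In these results the constraints are chosen to make the problem hard. They do not say whether a *given* constraint mapping is easy or hard.

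Our results, all for a compact convex domain, are the following.

- Lower semicontinuous ⋆-nonexpansive mappings are, up to equivalence, exactly the lower semicontinuous mappings that behave like a shared convex constraint (Theorem 3.2). For ⋆-nonexpansive constraints and monotone Lipschitz operators, the dual assumption of [1] is not needed to compute approximate solutions, and a dimension-free iteration bound holds (Theorem 3.3).
- Suppose that $K$ is continuous and that $x=P_{K(x)}a$ has a unique solution for every $a$. This covers (1) for every $\lambda<1$. When $K$ is imposed on each of $m$ blocks, an explicit number $\sigma(K)$ is the exact value of $\mu/L$ at which the number of evaluations changes from independent of $m$ to exponential in $m$ (Theorem 4.6).
- Under the same assumptions, merely monotone problems can be solved with subexponentially many evaluations if and only if $K$ is equivalent to a lower semicontinuous ⋆-nonexpansive mapping (Theorem 4.7).

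Thus, within this class, a restriction on $\mu/L$ is unavoidable for every constraint that does not reduce to a fixed convex set. We know of no earlier result that classifies individual constraint mappings in this way.

Several ingredients are borrowed. Penalization of quasi-variational inequalities is classical [15], and the path used in Proposition 3.1 is a variant of Browder's [16]. Smoothing a nonlinearity by averaging shifted copies is the dither technique of control theory [17]. Obtaining a large gain from feedback close to instability is an old idea in circuit design. The exponential bound comes from a reduction from the Brouwer problem [18, 19, 20].

Sect. 2 collects the preliminaries. Sect. 3 treats ⋆-nonexpansive constraints, Sect. 4 establishes the threshold, and Sect. 5 computes it in an example.

## 2 Preliminaries and useful lemmas

Let $X\subset\mathbb R^n$ be nonempty, compact and convex. A *constraint mapping* $K$ assigns to each $x\in X$ a nonempty closed convex set $K(x)\subseteq X$. We write $P_S$ for the projection onto a closed convex set $S$ and $\mathcal N_S$ for its normal cone. We set

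$$C=\{x\in X\mid x\in K(x)\},\qquad T(x)=P_{K(x)}x,\qquad N_K(x)=\mathcal N_{K(x)}(x)\quad(x\in C).$$

Then $C$ is the fixed point set of $T$, and for every $a\in\mathbb R^n$

$$x=P_{K(x)}a\iff x\in C\ \text{ and }\ a-x\in N_K(x). \tag{2}$$

The mapping $K$ is *⋆-nonexpansive* if $T$ is nonexpansive. In that case $C$ is nonempty, closed and convex, and $I-T$ is monotone. It is *lower semicontinuous* if, whenever $x^k\to x$ and $y\in K(x)$, there are $y^k\in K(x^k)$ with $y^k\to y$. Two constraint mappings are *equivalent* if they have the same fixed points and the same values at these points.

Let $f$ be a bifunction with $f(x,x)=0$ and with $f(x,\cdot)$ finite and convex on an open convex set containing $X$. We consider the problems

$$QE(f,K)\qquad\text{Find }x\in K(x)\text{ such that }f(x,y)\ge0\text{ for all }y\in K(x),$$

$$E(f,C)\qquad\text{Find }x\in C\text{ such that }f(x,y)\ge0\text{ for all }y\in C.$$

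Equivalent mappings give the same solutions of $QE(f,K)$ for every $f$. By the optimality conditions of convex programming, $x\in C$ solves $QE(f,K)$ if and only if $0\in\partial_2f(x,x)+N_K(x)$. When $C$ is convex, the same criterion with $\mathcal N_C$ in place of $N_K$ describes $E(f,C)$.

For $f(x,y)=\langle F(x),y-x\rangle$ the first problem is denoted $QVI(F,K)$. Dividing $F$ by its Lipschitz constant does not change the solutions. So, for $\kappa\in[0,1]$, we let $\mathcal F_\kappa$ be the class of operators such that

$$\|F(x)-F(x')\|\le\|x-x'\|,\qquad\langle F(x)-F(x'),x-x'\rangle\ge\kappa\|x-x'\|^2$$

on the domain of the problem. Here $\kappa$ stands for $\mu/L$, and $\mathcal F_0$ consists of the monotone 1-Lipschitz operators.

The data include a number $D>0$ that bounds both the diameter of the domain and the values of $\|F\|$ on it. For $\varepsilon\in\,]0,1[$, a point $x$ of the domain is an *$\varepsilon$-solution* if

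$$\operatorname{dist}(x,K(x))\le\varepsilon D\qquad\text{and}\qquad\langle F(x),y-x\rangle\ge-\varepsilon D^2\quad\text{for all }y\in K(x).$$

We shall use three lemmas.

**Lemma 2.1** *For all $x\in X$ and $y\in K(x)$, we have $\langle x-T(x),y-x\rangle\le-\|x-T(x)\|^2$.*

**Proof.** This is the projection inequality $\langle x-T(x),y-T(x)\rangle\le0$ rewritten. ∎

**Lemma 2.2** ([3]; see also [21], Chapter 12) *Let $\Phi$ be $\ell$-Lipschitz on $X$, and let $\tau>0$ and $x\in X$. Set $y=P_X(x-\tau\Phi(x))$ and $x^+=P_X(x-\tau\Phi(y))$. Then, for all $u\in X$,*

$$\|x^+-u\|^2\le\|x-u\|^2-(1-\tau^2\ell^2)\|x-y\|^2-2\tau\langle\Phi(y),y-u\rangle.$$

The next result is the Euclidean version, due to Rubinstein, of the lower bound of Hirsch, Papadimitriou and Vavasis [18]. We have rescaled the cube and written the norm without normalization.

**Lemma 2.3** ([19], [20]) *There are constants $\Gamma\ge1$, $\varepsilon_1>0$ and $c_0>0$ with the following property for all large $r$. Suppose that a randomized algorithm, given the values of an arbitrary $\Gamma$-Lipschitz mapping $g:[-1,1]^r\to[-1,1]^r$ through an oracle, finds with probability at least $2/3$ a point $s$ such that $\|g(s)-s\|\le\varepsilon_1\sqrt r$. Then it makes at least $2^{c_0r}$ evaluations in the worst case.*

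## 3 A Convergent Algorithm

We begin with a consequence of the hypotheses on $K$ in [1] that seems to have gone unnoticed.

**Proposition 3.1** *If $K$ is ⋆-nonexpansive and lower semicontinuous, then $\mathcal N_C(\bar x)\subseteq N_K(\bar x)$ for every $\bar x\in C$.*

**Proof.** Let $\nu\in\mathcal N_C(\bar x)$ and $t>0$. Since $T$ is continuous and $X$ is compact and convex, there is $x_t\in X$ such that

$$\big\langle x_t-\bar x-\nu+t^{-1}(x_t-T(x_t)),\,y-x_t\big\rangle\ge0\quad\text{for all }y\in X. \tag{3}$$

Lemma 2.1 then gives

$$\langle x_t-\bar x-\nu,\,y-x_t\rangle\ge t^{-1}\|x_t-T(x_t)\|^2\quad\text{for all }y\in K(x_t). \tag{4}$$

Taking $y=T(x_t)$ in (4), we get $\|x_t-T(x_t)\|\le t\|x_t-\bar x-\nu\|$. Hence every limit point $\hat x$ of $x_t$, as $t\to0$, lies in $C$.

Now take $y=\bar x$ in (3). Since $I-T$ is monotone and vanishes at $\bar x$, we obtain $\|x_t-\bar x\|^2\le\langle\nu,x_t-\bar x\rangle$. Therefore $\|\hat x-\bar x\|^2\le\langle\nu,\hat x-\bar x\rangle\le0$, and so $x_t\to\bar x$.

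Finally, let $y\in K(\bar x)$ and $t_k\to0$. Choose $y^k\in K(x_{t_k})$ with $y^k\to y$. Passing to the limit in (4) gives $\langle\nu,y-\bar x\rangle\le0$. ∎

**Theorem 3.2** *Let $K$ be lower semicontinuous. The following statements are equivalent:*

*(i) $K$ is equivalent to a lower semicontinuous ⋆-nonexpansive mapping;*

*(ii) $C$ is nonempty, closed and convex, and $\mathcal N_C(x)\subseteq N_K(x)$ for all $x\in C$.*

*When they hold, every solution of $E(f,C)$ solves $QE(f,K)$, whether or not $f$ is monotone.*

**Proof.** Equivalent mappings have the same $C$ and the same $N_K$. So (i) implies (ii) by Proposition 3.1.

Assume (ii) and set $\tilde K(x)=K(P_Cx)$, which is lower semicontinuous. Since $x-P_Cx\in\mathcal N_C(P_Cx)\subseteq N_K(P_Cx)$, we have $P_{\tilde K(x)}x=P_Cx$. Thus $\tilde K$ is ⋆-nonexpansive, its fixed point set is $C$, and it agrees with $K$ on $C$.

The last assertion follows from the optimality conditions in Sect. 2. ∎

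**Remark 1** The inclusion in (ii) is the property behind the variational equilibria of games with a shared constraint [5, 6]. It also shows that if $C=\{\bar x\}$, then $K(\bar x)=\{\bar x\}$, so that $\bar x$ is the solution for every bifunction. This is the situation in the numerical example of [1].

Theorem 3.2 does not by itself give a method, because $C$ is known only through $T$. However, the proof of Proposition 3.1 suggests using $I-T$ as a penalty.

**Algorithm 1**

**Step 0** Let $x^0\in X$ and $\varepsilon\in\,]0,1[$. Set $\eta=\varepsilon/2$, $\tau=\eta/6$, $k=0$ and

$$\Phi(x)=F(x)+\eta^{-1}\big(x-P_{K(x)}x\big)+\eta\,(x-x^0).$$

**Step 1** Compute $y^k=P_X(x^k-\tau\Phi(x^k))$. If $\|x^k-y^k\|\le\eta^2D/9$, stop and return $y^k$.

**Step 2** Compute $x^{k+1}=P_X(x^k-\tau\Phi(y^k))$, increase $k$ by one and return to Step 1.

**Theorem 3.3** *Let $K$ be ⋆-nonexpansive and let $F\in\mathcal F_0$. Algorithm 1 returns an $\varepsilon$-solution of $QVI(F,K)$ after at most $\lceil6\eta^{-2}\ln(162\,\eta^{-4})\rceil$ iterations. If $K$ is also lower semicontinuous, every limit point of the returned points, as $\varepsilon\to0$, solves $QVI(F,K)$.*

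**Proof.** The operator $\Phi$ is $\eta$-strongly monotone and Lipschitz with constant $1+2/\eta+\eta\le3/\eta$. Let $u$ solve its variational inequality on $X$. Then

$$\langle\Phi(y^k),y^k-u\rangle\ge\eta\|y^k-u\|^2\ge\tfrac\eta2\|x^k-u\|^2-\eta\|x^k-y^k\|^2.$$

Lemma 2.2, with $\tau\ell=1/2$, yields

$$\|x^{k+1}-u\|^2+\tfrac12\|x^k-y^k\|^2\le(1-\eta^2/6)\|x^k-u\|^2.$$

Hence $\|x^k-y^k\|^2\le2D^2e^{-(k+1)\eta^2/6}$, which proves the iteration bound.

Let $y=y^k$ be the returned point. The projection inequality in Step 1 and the Lipschitz bound give, for all $z\in X$,

$$\langle\Phi(y),z-y\rangle\ge-\Big(\frac1\tau+\frac3\eta\Big)\|x^k-y\|\,D\ge-\eta D^2.$$

Put $d=\|y-T(y)\|$. By Lemma 2.1,

$$\langle F(y),z-y\rangle\ge-2\eta D^2+\eta^{-1}d^2\quad\text{for all }z\in K(y).$$

The choice $z=T(y)$ gives $d^2\le\eta Dd+2\eta^2D^2$, and so $d\le2\eta D$. Thus $y$ is an $\varepsilon$-solution.

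The last assertion follows by passing to the limit, using the continuity of $T$ and $F$ and the lower semicontinuity of $K$. ∎

**Remark 2** The dual assumption of [1] fails already for a constant mapping $K(x)=C$ and $F(x)=x-a$ with $a\in X\setminus C$, because the only Minty point on $X$ is $a$. Theorem 3.3 needs no such assumption. Unlike [1], it requires a monotone operator, and it does not assert convergence of a whole sequence to one exact solution.

## 4 The Complexity Threshold

We now drop ⋆-nonexpansiveness and work under the following hypotheses.

**Assumption (W)**

(W1) $K$ is continuous for the Hausdorff distance.

(W2) For every $a\in\mathbb R^n$, the equation $x=P_{K(x)}a$ has at most one solution.

Condition (W2) asks for uniqueness only for the simplest operators $F(x)=x-a$. By (W1), the mapping $(x,a)\mapsto P_{K(x)}a$ is continuous and $C$ is compact. Brouwer's theorem and (W2) then show that the equation has exactly one solution, denoted $J(a)$. The mapping $J:\mathbb R^n\to C$ is continuous, since its graph is closed and $C$ is compact.

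We define $\sigma(K)$ as the smallest $\sigma\in[0,1]$ such that

$$\langle\nu-\nu',x-x'\rangle\ge-\sigma\|\nu-\nu'\|\,\|x-x'\|\quad\text{for all }x,x'\in C,\ \nu\in N_K(x),\ \nu'\in N_K(x'). \tag{5}$$

The problems to be solved are $QVI(F,K^m)$ on $X^m$, where

$$K^m(x_1,\dots,x_m)=K(x_1)\times\dots\times K(x_m)$$

and $F$ may couple the blocks. We write $J^m$ for $J$ applied to each block.

An algorithm knows $K$ completely and has access to $F$ through evaluations, which are what we count. Computing $J$ is a problem in the fixed dimension $n$ that does not involve $F$.

The first proposition relates (5) to the usual contraction condition. The estimate underlies the result of [8].

**Proposition 4.1** *If (1) holds with $\lambda<1$, then (W) holds and $\sigma(K)\le\lambda$.*

**Proof.** Taking $z\in K(x)$ in (1) gives (W1), and (W2) is immediate.

Let $\nu\in N_K(x)$ and $\nu'\in N_K(x')$, and put $p_t=P_{K(x')}(x+t\nu)$ for $t>0$. Since $P_{K(x)}(x+t\nu)=x$, we have $\|p_t-x\|\le\lambda\|x-x'\|$. We also have $\langle x+t\nu-p_t,x'-p_t\rangle\le0$. Divide by $t$ and let $p\in K(x')$ be a limit point of $p_t$ as $t\to\infty$. Then $\langle\nu,p-x'\rangle\ge0\ge\langle\nu',p-x'\rangle$, and hence

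$$\langle\nu-\nu',x-x'\rangle\ge\langle\nu-\nu',x-p\rangle\ge-\lambda\|\nu-\nu'\|\,\|x-x'\|.\qquad∎$$

Next we treat the easy side of the threshold.

**Proposition 4.2** *Assume (W), write $\sigma=\sigma(K)$, and let $F\in\mathcal F_\kappa$.*

*(i) If $\kappa>\sigma$, then $QVI(F,K^m)$ has a unique solution. The iteration*

$$x^{k+1}=J^m\big(x^k-\kappa F(x^k)\big),\qquad x^0\in X^m, \tag{6}$$

*converges to it linearly with ratio $q=\sqrt{(1-\kappa^2)/(1-\sigma^2)}$. The point $x^{k+1}$ is an $\varepsilon$-solution as soon as $(1+1/\kappa)q^k\le\varepsilon$.*

*(ii) If $\kappa=\sigma$, an $\varepsilon$-solution can be found with $O(\varepsilon^{-2}\log(2/\varepsilon))$ evaluations of $F$ and $J^m$, where the implied constant is absolute.*

**Proof.** (i) By (2) and (5), for $x=J(a)$, $x'=J(a')$, $\nu=a-x$ and $\nu'=a'-x'$,

$$\|a-a'\|^2\ge\|x-x'\|^2+\|\nu-\nu'\|^2-2\sigma\|x-x'\|\,\|\nu-\nu'\|\ge(1-\sigma^2)\|x-x'\|^2.$$

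So $J^m$ is Lipschitz with constant $(1-\sigma^2)^{-1/2}$. The mapping $I-\kappa F$ is Lipschitz with constant $(1-\kappa^2)^{1/2}$. Hence (6) is a contraction with ratio $q$. Since $N_K(x)$ is a cone, its fixed points are exactly the solutions.

By (2), we have $x^{k+1}\in K^m(x^{k+1})$ and $x^k-x^{k+1}-\kappa F(x^k)\in N_{K^m}(x^{k+1})$. Thus, for $y\in K^m(x^{k+1})$,

$$\langle F(x^{k+1}),y-x^{k+1}\rangle\ge-(1+1/\kappa)\|x^{k+1}-x^k\|D\ge-(1+1/\kappa)q^kD^2.$$

(ii) If $\kappa=1$, then $I-F$ is constant and one step of (6) gives a solution. Otherwise, let $\eta=\varepsilon/3$ and

$$F'(x)=\frac{F(x)+\eta(x-x^0)}{1+\eta},\qquad\kappa'=\frac{\kappa+\eta}{1+\eta}.$$

Then $F'\in\mathcal F_{\kappa'}$, $\|F'\|\le D$ and $\kappa'\ge\eta/2$. The ratio in (i) satisfies

$$1-q^2=\frac{\kappa'-\kappa}{1-\kappa}\cdot\frac{\kappa'+\kappa}{1+\kappa}\ge\frac\eta{1+\eta}\,\kappa'\ge\frac{\eta^2}4.$$

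So (i) gives an $\eta$-solution for $F'$ in $O(\eta^{-2}\log(1/\eta))$ steps. This point is a $3\eta$-solution for $F$. ∎

We turn to the hard side. The idea is that many copies of the constraint, suitably averaged, act as a linear device. A feedback whose monotonicity constant is still above $\kappa$ can bring this device arbitrarily close to singularity. It then amplifies a small perturbation of the operator, and the perturbation can encode an arbitrary Brouwer problem.

The first step finds the linear device and the feedback.

**Proposition 4.3** *Assume (W) and $0\le\kappa<\sigma(K)$. There exist numbers $\alpha$ and $\omega$ with*

$$0<3\omega<\alpha<1,\qquad\frac{\alpha-3\omega}{1+3\omega}>\kappa, \tag{7}$$

*a compactly supported probability measure $\pi$ on $\mathbb R^n$, a matrix $W$ and a unit vector $v$ such that:*

*(i) the mapping $\bar J(w)=\int J(b+w)\,d\pi(b)$ is differentiable at $0$, with Jacobian denoted $B$;*

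*(ii) $\|W\|\le3$, and for all $t\in[0,1]$ and $y\in\mathbb R^n$,*

$$\|I-tW\|\le1+\omega,\qquad\langle(I-tW)y,y\rangle\ge(\alpha-\omega)\|y\|^2;$$

*(iii) $BWv=v$, and $I-tBW$ is invertible for every $t\in[0,1[$.*

**Proof.** Since $\kappa<\sigma(K)$, there are $\nu\in N_K(x)$ and $\nu'\in N_K(x')$ such that $\xi=x'-x$ and $\zeta=\nu'-\nu$ are nonzero and

$$\langle\zeta,\xi\rangle=-\alpha\|\zeta\|\,\|\xi\|\quad\text{with }\alpha>\kappa.$$

Multiplying $\nu$ and $\nu'$ by the same positive number, we may assume that $\|\zeta\|=\|\xi\|$. Put

$$a=x+\nu,\qquad a'=x'+\nu',\qquad h=a'-a=\xi+\zeta.$$

By (2), $J(a')-J(a)=\xi\ne0$. Hence $h\ne0$, and so $\alpha<1$. Choose $\omega$ satisfying (7).

Let $Q$ be the rotation of the plane spanned by $\xi$ and $\zeta$ that sends $\xi$ to $-\zeta$, extended by the identity on the orthogonal complement. Then

$$\|Q\|=1,\qquad\langle Qy,y\rangle\ge\alpha\|y\|^2,\qquad(I-Q)\xi=h.$$

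Let $\varphi$ be a smooth probability density supported in a small ball around $0$. The mapping $J_\varphi(z)=\int J(z+b)\varphi(b)\,db$ is smooth. As the ball shrinks, the vector $v_0=J_\varphi(a')-J_\varphi(a)$ tends to $\xi$. We can therefore fix $\varphi$ so that $v_0\neq0$ and the matrix

$$W_0=I-Q+\frac{\big(h-(I-Q)v_0\big)v_0^{\top}}{\|v_0\|^2}$$

satisfies $\|W_0-(I-Q)\|\le\omega$. Note that $W_0v_0=h$.

Let $\pi$ be the law of $a+th+b$, where $t$ is uniform on $[0,1]$ and $b$ is independent of $t$ with density $\varphi$. Then $\bar J(w)=\int_0^1J_\varphi(a+th+w)\,dt$ is smooth, which gives (i). Moreover,

$$Bh=\int_0^1J_\varphi'(a+th)h\,dt=v_0.$$

Thus $BW_0v_0=v_0$. Let $\beta\ge1$ be the largest real eigenvalue of $BW_0$, let $v$ be a corresponding unit eigenvector, and set $W=W_0/\beta$. Then $BWv=v$ and $BW$ has no real eigenvalue larger than $1$. This proves (iii).

Finally, $\|W\|\le2+\omega$. For $t\in[0,1]$, the matrix $I-tW$ is within $\omega$ of the convex combination $(1-t/\beta)I+(t/\beta)Q$. This proves (ii). ∎

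We keep this notation, and we let $s(y)$ be the projection of $\langle y,v\rangle$ onto $[-1,1]$. The second step builds an amplifier of gain $1/\gamma$. Its feedback is cut off very slowly, so that it is bounded and loses almost no monotonicity.

**Proposition 4.4** *For every $\gamma\in\,]0,1[$ there exist a bounded mapping $\Theta:\mathbb R^n\to\mathbb R^n$ and a constant $c_1>0$ such that $I-\Theta$ is $(1+2\omega)$-Lipschitz and $(\alpha-2\omega)$-strongly monotone, and*

$$|s(y)-p|\le c_1\big\|y-B\big(\Theta(y)+\gamma p\,Wv\big)\big\|\quad\text{for all }y\in\mathbb R^n,\ p\in[-1,1]. \tag{8}$$

**Proof.** Choose a smooth function $\chi:[0,\infty[\,\to[0,1]$ that equals $1$ on $[0,2]$, vanishes for large arguments, and satisfies $|u\chi'(u)|\le\omega/3$. A function of $\ln u$ with a sufficiently small slope will do. Set

$$t(y)=(1-\gamma)\chi(\|y\|),\qquad\Theta(y)=t(y)Wy.$$

Then $\Theta$ is smooth and bounded. Its Jacobian at $y$ differs from $t(y)W$ by a matrix of norm at most $|\chi'(\|y\|)|\,\|y\|\,\|W\|\le\omega$. The assertions on $I-\Theta$ follow from Proposition 4.3 (ii) by integration along segments.

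By Proposition 4.3 (iii), the number

$$c=\max_{0\le t\le1-\gamma}\|(I-tBW)^{-1}\|$$

is finite. Let $e$ be the vector inside the norm in (8), and write $t=t(y)$. Then $(I-tBW)y=\gamma pv+e$. Since $(I-tBW)v=(1-t)v$, we get

$$\Big\|y-\frac{\gamma p}{1-t}\,v\Big\|\le c\|e\|. \tag{9}$$

Suppose that $c\|e\|\le1$. Since $1-t\ge\gamma$, inequality (9) gives $\|y\|\le2$. Hence $t=1-\gamma$, and (9) becomes $\|y-pv\|\le c\|e\|$. It follows that $|s(y)-p|\le c\|e\|$.

If instead $c\|e\|>1$, then $|s(y)-p|\le2\le2c\|e\|$. So (8) holds with $c_1=2c$. ∎

The third step is the reduction.

**Proposition 4.5** *Assume (W) and $0\le\kappa<\sigma(K)$, and let $\Gamma\ge1$ and $\varepsilon_1>0$. There exist an integer $M$ and numbers $c_2,\varepsilon_0>0$ with the following property. Let $m\ge M$ and $r=\lfloor m/M\rfloor$. With every $\Gamma$-Lipschitz mapping $g:[-1,1]^r\to[-1,1]^r$ one can associate an operator $F_g\in\mathcal F_\kappa$ such that:*

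*(i) $D=c_2\sqrt m$ bounds the diameter of $X^m$ and the values of $\|F_g\|$ on $X^m$;*

*(ii) an evaluation of $F_g$ requires one evaluation of $g$;*

*(iii) a mapping $S$, independent of $g$, sends every $\varepsilon_0$-solution $x$ of $QVI(F_g,K^m)$ to a point with $\|g(S(x))-S(x)\|\le\varepsilon_1\sqrt r$.*

**Proof.** *Choice of the constants.* Apply Proposition 4.4 with $\gamma=\omega/(3\Gamma)$. Set

$$R=\sup\|\Theta\|+3,\qquad\delta=\frac{\varepsilon_1}{6c_1},\qquad x^\circ=\bar J(0).$$

By differentiability, there is $\rho>0$ such that $\|\bar J(\rho w)-x^\circ-\rho Bw\|\le\delta\rho$ whenever $\|w\|\le R$.

The mapping $J$ is uniformly continuous on compact sets. Partition the support of $\pi$ into finitely many small pieces and approximate their masses by rational numbers. This gives points $a_1,\dots,a_M$, possibly repeated, such that the mean of the $J(a_i+\rho w)$ is within $\delta\rho$ of $\bar J(\rho w)$ whenever $\|w\|\le R$. Hence

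$$\Big\|\frac1M\sum_{i=1}^MJ(a_i+\rho w)-x^\circ-\rho Bw\Big\|\le2\delta\rho\quad\text{if }\|w\|\le R. \tag{10}$$

Let $Y$ be the compact set of all points $a_i+\rho w$ with $\|w\|\le R$. Consider the compact set of pairs $(z,b)\in X\times Y$ with $\|z-J(b)\|\ge\delta\rho$. On it, the continuous function $\|z-P_{K(z)}b\|$ is positive by (W2). So there is $c_3>0$ such that

$$\|z-J(b)\|\le\delta\rho+c_3\|z-P_{K(z)}b\|\quad\text{for all }z\in X,\ b\in Y. \tag{11}$$

None of these constants depends on $m$ or $g$.

*Definition of the operator.* Arrange $rM$ of the blocks in $r$ groups, and denote them by $x_{ji}$ with $1\le j\le r$ and $1\le i\le M$. Put

$$y_j=\frac1\rho\Big(\frac1M\sum_{i=1}^Mx_{ji}-x^\circ\Big),\qquad S(x)=(s(y_1),\dots,s(y_r)),$$

$$w_j=\Theta(y_j)+\gamma\,g_j(S(x))\,Wv.$$

Then $\|w_j\|\le R$. Define

$$G_{ji}(x)=x_{ji}-a_i-\rho w_j,$$

and $G_l(x)=x_l-a_1$ for each remaining block $x_l$. Finally, set $F_g=G/(1+3\omega)$. Assertion (ii) is clear. Assertion (i) holds because every block of $G$ is bounded on $X^m$ by a constant independent of $m$ and $g$.

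*The operator belongs to $\mathcal F_\kappa$.* Write $y=(y_j)$ and $w=(w_j)$. The function $s$ is 1-Lipschitz and $\|Wv\|\le3$. Hence the terms involving $g$ define a mapping of $y$ with Lipschitz constant at most $3\gamma\Gamma=\omega$. By Proposition 4.4, the mapping $y\mapsto y-w$ is therefore $(1+3\omega)$-Lipschitz and $(\alpha-3\omega)$-strongly monotone.

Let $V$ be the subspace of vectors that are constant within each group and zero on the remaining blocks. The norm on $V$ is $\sqrt M$ times the norm of the vector of group means. Up to an additive constant, $G$ is the orthogonal direct sum of the identity on $V^\perp$ and of the mapping on $V$ that sends the means $x^\circ+\rho y_j$ to $\rho(y_j-w_j)$.

Consequently $G$ is also $(1+3\omega)$-Lipschitz and $(\alpha-3\omega)$-strongly monotone. By (7), $F_g\in\mathcal F_\kappa$.

*Recovery of an approximate fixed point.* Let $x$ be an $\varepsilon_0$-solution. Let $\hat x$ and $\tilde x$ be the projections of $x-G(x)$ and of $x$, respectively, onto $K^m(x)$. Then $\langle x-G(x)-\hat x,\tilde x-\hat x\rangle\le0$. Since $1+3\omega\le2$, this gives

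$$\|x-\hat x\|^2\le\langle x-\hat x,x-\tilde x\rangle+\langle G(x),\tilde x-x\rangle+\langle G(x),x-\hat x\rangle\le5\varepsilon_0D^2. \tag{12}$$

The block $\hat x_{ji}$ equals $P_{K(x_{ji})}(a_i+\rho w_j)$. Apply (11) to each block of group $j$, take the mean and use (10). We obtain

$$\|y_j-Bw_j\|\le3\delta+\frac{c_3}{\rho\sqrt M}\Big(\sum_{i=1}^M\|x_{ji}-\hat x_{ji}\|^2\Big)^{1/2}.$$

By (8) with $p=g_j(S(x))$, we have $|s(y_j)-g_j(S(x))|\le c_1\|y_j-Bw_j\|$. Taking the Euclidean norm over $j$, and using (12) and $m\le2Mr$, we conclude that

$$\|S(x)-g(S(x))\|\le3c_1\delta\sqrt r+\frac{c_1c_3}{\rho\sqrt M}\|x-\hat x\|\le\Big(\frac{\varepsilon_1}2+\frac{c_1c_2c_3}\rho\sqrt{10\varepsilon_0}\Big)\sqrt r.$$

This is at most $\varepsilon_1\sqrt r$ for a sufficiently small $\varepsilon_0$, independent of $m$ and $g$. ∎

We can now state the main result.

**Theorem 4.6** *Let $K$ satisfy Assumption (W) and let $\kappa\in[0,1]$. Consider the problems $QVI(F,K^m)$ with $F\in\mathcal F_\kappa$.*

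*(i) If $\kappa>\sigma(K)$, an $\varepsilon$-solution can be found with $O(\log(2/\varepsilon))$ evaluations of $F$. The implied constant depends only on $\kappa$ and $\sigma(K)$.*

*(ii) If $\kappa=\sigma(K)$, an $\varepsilon$-solution can be found with $O(\varepsilon^{-2}\log(2/\varepsilon))$ evaluations of $F$. The implied constant is absolute.*

*(iii) If $\kappa<\sigma(K)$, there are $\varepsilon_0,c>0$, depending only on $K$ and $\kappa$, such that the following holds for all large $m$. Every randomized algorithm that finds an $\varepsilon_0$-solution of each of these problems with probability at least $2/3$ makes at least $2^{cm}$ evaluations of $F$ in the worst case.*

**Proof.** Parts (i) and (ii) follow from Proposition 4.2. For (iii), apply Proposition 4.5 with the constants of Lemma 2.3. Running the algorithm on $F_g$ and applying $S$ to its output solves the problem of Lemma 2.3 with the same number of evaluations. This number is therefore at least $2^{c_0r}\ge2^{c_0m/(2M)}$. ∎

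It remains to identify the mappings with threshold zero.

**Theorem 4.7** *Under Assumption (W), the following statements are equivalent:*

*(a) $\sigma(K)=0$;*

*(b) $C$ is convex and $N_K=\mathcal N_C$ on $C$;*

*(c) $K$ is equivalent to a lower semicontinuous ⋆-nonexpansive mapping;*

*(d) for every $\varepsilon$, an $\varepsilon$-solution of $QVI(F,K^m)$ can be found for all $F\in\mathcal F_0$ with a number of evaluations independent of $m$;*

*(e) for every $\varepsilon$, the same can be done with $2^{o(m)}$ evaluations.*

*When they hold, $QE(f,K)$ and $E(f,C)$ have the same solutions for every bifunction $f$ as in Sect. 2.*

**Proof.** Assume (a). Taking $\nu'=0$ in (5) gives $\langle\nu,x'-x\rangle\le0$ for all $\nu\in N_K(x)$ and $x'\in C$. By (2), $J$ is then the projection onto the convex hull of $C$. Since $J$ takes its values in $C$, the set $C$ is convex and $J=P_C$. Now (2) gives (b). Conversely, (b) implies (a) because $\mathcal N_C$ is monotone.

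By Theorem 3.2, (b) implies (c). If (c) holds, the same theorem shows that $C$ is convex and $\mathcal N_C\subseteq N_K$. Hence $P_Ca$ solves $x=P_{K(x)}a$. By (W2) we have $J=P_C$, and (b) follows from (2).

Theorem 4.6 (ii) shows that (a) implies (d), which implies (e). Theorem 4.6 (iii), with $\kappa=0$, shows that (e) implies (a). The last assertion follows from (b) and the optimality conditions. ∎

**Remark 3** The hard problems have solutions by Brouwer's theorem. Since their operators are monotone, these solutions also solve the Minty quasi-equilibrium problem considered in [1]. So solvability of that dual problem does not by itself make a problem tractable.

**Remark 4** Condition (W2) cannot simply be omitted. If $X$ has more than one point and $K(x)=\{x\}$, then (5) gives $\sigma(K)=1$, although every point is a solution.

## 5 An Example

Let $X=[-1,1]^2$, let $0<\theta<1$, and define

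$$K_\theta(x)=[\theta x_2,\,1]\times[-1,1].$$

This describes two players, the first of whom has a lower bound that depends on the decision of the second. Condition (1) holds with best constant $\lambda=\theta$, so (W) is satisfied. We claim that

$$\sigma(K_\theta)=\frac\theta{\sqrt{1+\theta^2}}.$$

Let $\nu\in N_{K_\theta}(x)$ and $\nu'\in N_{K_\theta}(x')$. We always have $(\nu_2-\nu_2')(x_2-x_2')\ge0$. Suppose that $(\nu_1-\nu_1')(x_1-x_1')<0$, say with $x_1>x_1'$ and $\nu_1<\nu_1'$. Since $x_1'<1$, we have $\nu_1'\le0$. Hence $\nu_1<0$ and $x_1=\theta x_2$. As $x_1'\ge\theta x_2'$, it follows that $0<x_1-x_1'\le\theta(x_2-x_2')$, and so

$$|x_1-x_1'|\le\frac\theta{\sqrt{1+\theta^2}}\,\|x-x'\|.$$

This proves (5) with the stated constant. Equality holds for $x=(0,0)$, $\nu=(-1,0)$, $x'=(-\theta/2,-1/2)$ and $\nu'=0$.

For $m$ copies of this constraint, Theorem 4.6 gives the following bounds.

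| Ratio $\mu/L$ | Evaluations of $F$ |
|---|---|
| larger than $\theta/\sqrt{1+\theta^2}$ | $O(\log(2/\varepsilon))$ |
| equal to $\theta/\sqrt{1+\theta^2}$ | $O(\varepsilon^{-2}\log(2/\varepsilon))$ |
| smaller than $\theta/\sqrt{1+\theta^2}$ | at least $2^{cm}$, at a fixed accuracy |

The tractable range is strictly larger than the range $\mu/L>\theta$ given by [8]. On the other hand, monotone problems are exponentially hard for every $\theta>0$, however small. This is so even though the fixed point set of $K_\theta$ is a convex polygon. If both players share this polygon as their constraint, Theorem 3.3 applies to the constant mapping with that value and gives a bound independent of $m$. The difficulty therefore comes from the direction of the normals, not from the shape of the feasible set.

## 6 Conclusions

Lower semicontinuous ⋆-nonexpansive constraint mappings behave like a shared convex constraint, and their monotone Lipschitz quasi-variational inequalities can be solved without a dual assumption. For block constraints satisfying (W), these are, up to equivalence, the only mappings for which all monotone problems are tractable. Every other such mapping has an exact positive threshold $\sigma(K)$ on the ratio $\mu/L$.

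Three questions are left open. The first is to classify the continuous constraint mappings that violate (W2); Theorem 3.3 covers some of them. The second is to find the threshold when $F$ is required to be a gradient, since the operators of Proposition 4.5 use a rotation. The third is to determine how the constants $\varepsilon_0$ and $c$ in Theorem 4.6, which we have not made explicit, behave as $\kappa$ approaches $\sigma(K)$.
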